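# Global rank minimization with a Lipschitz convex loss: dimension-free oracle complexity and a sharp rank threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of oracle calls needed to minimize an $L$-Lipschitz convex loss globally over low-rank $m\times n$ matrices, $m\ge n$. The goal is to come, with probability $1/2$, within $\varepsilon\le LR$ of the best value attained at rank at most $r$ in the Frobenius ball of radius $R$. A randomized factored subgradient algorithm does so with output rank at most $r$ and $\exp(O(r^2L^2R^2/\varepsilon^2))$ calls, whatever the size of the matrix. If the output may have rank $s$, with $r\le s\le n/2$, there is a sharp threshold at $s_*=rL^2R^2/(4\varepsilon^2)$. For fixed $\gamma\in(0,1)$, $O(L^2R^2/\varepsilon^2)$ calls suffice when $s\ge(1+\gamma)s_*$. When $s\le(1-\gamma)s_*$ and $n\ge s_*$, every randomized algorithm needs $\exp(\Omega(r^2L^2R^2/\varepsilon^2))$ calls, even with access to the proximal mapping of the loss. For the rank-penalized problem with weight $\lambda$ and a minimizer in the ball, and for its exact capped-$\ell_1$ relaxation, the complexity is $\exp(\Theta(L^4R^4/(\lambda^2\varepsilon^2)))$ when $\lambda,\varepsilon$ are small relative to $LR$ and $n$ is large. For smooth strongly convex losses, in high dimension and at small $\varepsilon$, the rank threshold is $r$ times the condition number.

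## 1 Introduction

Low-rank models are basic tools in matrix completion, system identification and imaging [20]. A common formulation is

$$\min_{X\in\mathbb R^{m\times n}}\ \mathcal F_0(X):=f(X)+\lambda\operatorname{rank}(X),\tag{1}$$

where $m\ge n$, $\lambda>0$, and the loss $f$ is convex and $L$-Lipschitz but possibly nonsmooth. Extending the vector model of Bian and Chen [5], Yu and Zhang [26] introduced the continuous problem

$$\min_{X\in\mathbb R^{m\times n}}\ \mathcal F(X):=f(X)+\lambda\sum_{i=1}^n\min\{1,\sigma_i(X)/v\}.\tag{2}$$

They showed that (1) and (2) have the same global minimizers when $v<\lambda/L$.

In [28], Zhang and Yang designed a general inertial smoothing proximal gradient algorithm for (2) and studied its subsequential convergence to lifted stationary points. Convergence of the whole sequence has since been obtained for related variable smoothing methods [22, 25]. However, the relaxation is justified by its global minimizers, and stationarity says little about them. Indeed, if $v<\lambda/L$ and $0<\sigma_1(X)<v$, then
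$$\mathcal F(X)-\mathcal F(0)\ge(\lambda/v-L)\|X\|_*>0.$$
So the zero matrix is a strict local minimizer of (2) for every such loss. We therefore ask what it costs to solve (1) and (2) globally, measured in oracle calls as in Nemirovsky and Yudin [17].

The global guarantees we know for general convex losses enlarge the rank. Greedy and conditional gradient methods [4, 13, 21] compete with a rank-$r$ matrix by using a rank that grows polynomially in $1/\varepsilon$. For a loss with restricted condition number $Q$, hard thresholding uses rank $O(Q^2r)$ [14]. Liu and Barber [15] reduced this to $O(Qr)$ and proved optimality among iterative thresholding methods; see also [1]. Conditional hardness results are known for the sparse analogue [9]. Approximation schemes that keep the rank exist for particular losses, such as entrywise $\ell_p$ losses [2] and weighted least squares with structured weights [19]. To our knowledge, the oracle complexity for a general convex loss has not been determined, either at rank $r$ or at an enlarged rank.

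Suppose that an algorithm must match, up to $\varepsilon$, every matrix of rank at most $r$ and Frobenius norm at most $R$. It may return a matrix of rank $s$, where $r\le s\le n/2$. Put

$$s_*:=\frac{rL^2R^2}{4\varepsilon^2}.\tag{3}$$

We prove the following results for randomized algorithms.

- For Lipschitz convex losses, $\exp(O(rs_*))$ calls suffice already for $s=r$, for all $m$ and $n$ (Theorem 1). No incoherence or restricted isometry condition is needed.
- If $n\ge s_*$, the exponent has this same order for every $s\le(1-\gamma)s_*$. The complexity becomes polynomial at $s\ge(1+\gamma)s_*$ (Theorem 2). For square matrices we determine the order of the exponent in every dimension.
- For small $\lambda,\varepsilon$ and large $n$, the exponent for (1) and (2) has order $L^4R^4/(\lambda^2\varepsilon^2)$ (Theorem 3).
- For smooth strongly convex losses with condition number $Q$, the threshold is $s=Qr$. Below $(1-\gamma)Qr$, the complexity is exponential in $rn$ for small $\varepsilon$ and large $n$ (Theorem 4).

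Our algorithm uses the factorization of Burer and Monteiro [7], with a damped preconditioner similar to that of [27]. It multiplies the subgradient by a Gaussian matrix, as randomized range finders do [12]. The principle that a matrix of bounded Frobenius norm has few significant directions, which can be searched, goes back to Frieze and Kannan [10]. Our lower bounds attach a hidden point to a known convex body, a device used in [6] for estimating radii. The polynomial upper bounds combine standard convex relaxation and rounding arguments. The new parts are the dimension-free algorithm and the matching lower bounds.

Section 2 collects definitions and known facts. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bounds and the thresholds, and Section 5 concludes.

**Notations.** We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The Frobenius, spectral and nuclear norms are $\|X\|$, $\|X\|_2$ and $\|X\|_*$. The singular values are $\sigma_1(X)\ge\dots\ge\sigma_n(X)$, and $[X]_s$ is a best approximation of rank at most $s$. The projection onto a closed convex set $K$ is $\Pi_K$, and $t_+=\max\{t,0\}$. We put
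$$\mathcal S(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},$$
so that $\|\mathcal S(X)\|=\sqrt2\|X\|$ and $\|\mathcal S(X)\|_2\le\|X\|$. The letters $c,C$ denote positive absolute constants, and $c_\gamma>0$ depends only on $\gamma$.

## 2 Preliminaries

**Definition 1** (Oracle). A call consists of a matrix $X$ and a number $\mu>0$. It returns $f(X)$, the subgradient of least norm at $X$, and
$$\operatorname{prox}_{\mu f}(X)=\arg\min_Y\Big\{f(Y)+\frac{1}{2\mu}\|Y-X\|^2\Big\}.$$
An algorithm knows the parameters of the problem class. It may use randomness and arbitrary computation between calls.

This model contains all inertial and proximal methods that smooth $f$ by its Moreau envelope. Our upper bounds use only values and subgradients, and any subgradient will do.

**Definition 2.** Let $1\le r\le s\le n$ be integers and let $R,\varepsilon>0$. A matrix $\bar X$ is an *$(r,s,R,\varepsilon)$-solution* if $\operatorname{rank}(\bar X)\le s$ and
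$$f(\bar X)\le\min\{f(X):\operatorname{rank}(X)\le r,\ \|X\|\le R\}+\varepsilon .$$

The norm bound applies to the competitor and is not imposed on $\bar X$. We use the following assumptions where stated.

**Assumption 1.** $f$ is convex and $L$-Lipschitz with respect to $\|\cdot\|$.

**Assumption 2.** $0<v\le\lambda/L$.

**Assumption 3.** Problem (1) has a global minimizer of norm at most $R$.

**Assumption 4.** $f$ is $\alpha$-strongly convex and $\nabla f$ is $\beta$-Lipschitz, where $0<\alpha\le\beta$. We put $Q=\beta/\alpha$.

**Definition 3** (Complexity). $N_{\rm Lip}$ is the least $N$ for which some algorithm, making at most $N$ calls, returns an $(r,s,R,\varepsilon)$-solution with probability at least $1/2$ for every $f$ satisfying Assumption 1. $N_{\rm sc}$ is defined in the same way with Assumption 4 in place of Assumption 1. $N_{\rm pen}$ is the corresponding number for finding $\bar X$ with $\mathcal F_0(\bar X)\le\min\mathcal F_0+\varepsilon$ under Assumptions 1 and 3.

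The next lemma is the approximate form of the exactness result of [26]. It shows that $N_{\rm pen}$ is also the complexity of (2).

**Lemma 1.** *Let Assumptions 1 and 2 hold, and obtain $X^v$ from $X$ by deleting the singular values smaller than $v$. Then $\mathcal F_0(X^v)\le\mathcal F(X)\le\mathcal F_0(X)$.*

*Proof.* The second inequality is immediate. The first follows from
$$f(X^v)-f(X)\le L\sum_{\sigma_i(X)<v}\sigma_i(X)\le\frac\lambda v\sum_{\sigma_i(X)<v}\sigma_i(X).\qquad\square$$

**Lemma 2.** *The following facts are known.*

(i) ([8, Lemma 3.1]) *For $0<\delta\le1$, the set $\{X:\operatorname{rank}(X)\le r,\ \|X\|=1\}$ contains a $\delta$-net with at most $(9/\delta)^{(m+n+1)r}$ points.*

(ii) ([18]) *Let Assumption 1 hold, and let $K\ni0$ be a closed convex subset of the ball of radius $R$. With $T$ calls, the projected subgradient method finds $X\in K$ with $f(X)\le\min_Kf+LR/\sqrt T$.*

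(iii) ([3]) *Let $g$ be convex with $\beta$-Lipschitz gradient, and let $p$ be proper, closed and convex. If $g+p$ has a minimizer of norm at most $R$, then $T$ steps of FISTA from $0$ minimize $g+p$ up to $2\beta R^2/(T+1)^2$.*

(iv) ([16]) *With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, the function*
$$h_r(X)=\min\Big\{\sum_i\sigma_i(X)^2/w_i:\ w\in[0,1]^n,\ \sum_iw_i\le r\Big\}$$
*is the square of a norm. It equals $\|X\|^2$ when $\operatorname{rank}(X)\le r$.*

If $X=U\Sigma V^T$ is a singular value decomposition in which $U$ and $V$ have $r$ columns, we call $\binom UV\Sigma^{1/2}$ a *balanced factor* of $X$. The following estimate is a variant of the Procrustes inequalities in [11, 23]. It is proved in the Appendix.

**Lemma 3.** *Let $X^0$ and $X^*$ have rank at most $r$, with $\|X^0-X^*\|\le R$. Let $Z^0$ be a balanced factor of $X^0$, and put*
$$H=\big((Z^0)^TZ^0+Rr^{-1/2}I\big)^{1/2}.\tag{4}$$
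*Then there is $Z^*=\binom{A^*}{B^*}\in\mathbb R^{(m+n)\times r}$ with $A^*(B^*)^T=X^*$ and $\|(Z^0-Z^*)H\|\le5R$.*

## 3 The perturbed factored subgradient algorithm and its convergence analysis

Write $X=AB^T$, $Z=\binom AB$ and $\Delta=Z-Z^*$. For $G\in\partial f(X)$, convexity gives

$$f(X)-f(X^*)\le\tfrac12\langle\mathcal S(G),ZZ^T-Z^*(Z^*)^T\rangle=\langle\mathcal S(G)Z,\Delta\rangle-\tfrac12\langle\mathcal S(G)\Delta,\Delta\rangle.\tag{5}$$

Without the last term, the usual analysis of the subgradient method would apply. That term matters only when $\mathcal S(G)\Delta$ is large. In this case, for Gaussian $\Xi$, the direction $\mathcal S(G)\Xi$ correlates with $\Delta$ with constant probability. Its expected squared norm is at most $2rL^2$, whatever $m$ and $n$ are. This leads to the following method.

---

**Algorithm 1** (PFS algorithm)

**Input:** $X^0$ of rank at most $r$, and $L,R,\varepsilon>0$. Take a balanced factor $Z^0$ of $X^0$, define $H$ by (4), and set
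$$\eta=\frac{\varepsilon}{(35rL)^2},\qquad T=\Big\lceil\Big(\frac{175\,rLR}{\varepsilon}\Big)^2\Big\rceil .$$

**For** $k=0,\dots,T-1$:

- **Step 1.** Write $Z^k=\binom{A^k}{B^k}$ and $X^k=A^k(B^k)^T$. Obtain $f(X^k)$ and $G^k\in\partial f(X^k)$.
- **Step 2.** Draw a new matrix $\Xi^k\in\mathbb R^{(m+n)\times r}$ with independent standard Gaussian entries, and set
$$D^k=\mathcal S(G^k)\big(Z^kH^{-1}+3\sqrt r\,\Xi^k\big),\qquad Z^{k+1}=Z^k-\eta D^kH^{-1}.$$

**Output:** an iterate $X^k$, $k<T$, with the smallest value of $f$.

---

Each iteration needs one call and $O(mnr)$ arithmetic operations.

Fix $X^*$ of rank at most $r$ with $\|X^0-X^*\|\le R$, and take $Z^*$ from Lemma 3. Put $W^k=(Z^k-Z^*)H$ and $\mathcal G^k=\mathcal S(G^k)$. Define the event
$$\mathcal E_k=\big\{\langle\Xi^k,\mathcal G^kW^k\rangle\ge\|\mathcal G^kW^k\|,\ \ \|\mathcal G^k\Xi^k\|\le8\sqrt rL\big\}.$$

**Lemma 4.** *Let Assumption 1 hold.*

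(i) *Conditionally on the past, $\mathcal E_k$ has probability at least $1/8$.*

(ii) *If $\mathcal E_k$ occurs, $\|W^k\|\le5R$ and $f(X^k)>f(X^*)+\varepsilon$, then*
$$\|W^{k+1}\|^2<\|W^k\|^2-\frac{\varepsilon^2}{(35rL)^2}.$$

*Proof.* (i) The first inequality in $\mathcal E_k$ has conditional probability at least $\mathbb P(\mathcal N(0,1)\ge1)>0.158$. The conditional mean of $\|\mathcal G^k\Xi^k\|^2$ is $r\|\mathcal G^k\|^2\le2rL^2$. By Markov's inequality, the second inequality fails with probability at most $1/32$. Finally, $0.158-1/32>1/8$.

(ii) Let $\Delta=Z^k-Z^*$. By (4), $\|H^{-2}\|_2\le\sqrt r/R$ and $\|Z^0H^{-1}\|\le\sqrt r$. Since $\|W^0\|\le 5R$ and $\|W^k\|\le5R$, we obtain
$$\|\Delta H^{-1}\|=\|W^kH^{-2}\|\le5\sqrt r,\qquad
\|Z^kH^{-1}\|\le\sqrt r+\|(W^k-W^0)H^{-2}\|\le11\sqrt r .$$
In particular,
$$|\langle\mathcal G^k\Delta,\Delta\rangle|=|\langle\mathcal G^kW^k,\Delta H^{-1}\rangle|\le5\sqrt r\,\|\mathcal G^kW^k\|.$$
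Together with (5) and $\mathcal E_k$, this yields
$$\begin{aligned}
\langle D^k,W^k\rangle&=\langle\mathcal G^kZ^k,\Delta\rangle+3\sqrt r\,\langle\Xi^k,\mathcal G^kW^k\rangle\\
&\ge f(X^k)-f(X^*)+\big(3-\tfrac52\big)\sqrt r\,\|\mathcal G^kW^k\|>\varepsilon .
\end{aligned}$$
Moreover, $\|D^k\|\le11\sqrt rL+24rL\le35rL$. As $W^{k+1}=W^k-\eta D^k$,
$$\|W^{k+1}\|^2<\|W^k\|^2-2\eta\varepsilon+\eta^2(35rL)^2,$$
which is the claim. $\square$

**Theorem 1.** *Let Assumption 1 hold, and let $X^*$ have rank at most $r$ with $\|X^0-X^*\|\le R$. The output $\bar X$ of Algorithm 1 has rank at most $r$, and*
$$\mathbb P\big(f(\bar X)\le f(X^*)+\varepsilon\big)\ge8^{-T}.$$
*The best output of $8^T$ independent runs has this accuracy with probability at least $1-1/e$. These runs use at most $16^T$ calls, a number independent of $m$ and $n$.*

*Proof.* By Lemma 4(i), the events $\mathcal E_0,\dots,\mathcal E_{T-1}$ all occur with probability at least $8^{-T}$. Suppose that they do and that $f(X^k)>f(X^*)+\varepsilon$ for every $k<T$. By Lemma 3, Lemma 4(ii) and induction, $\|W^k\|\le5R$ throughout, and
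$$\|W^T\|^2<25R^2-\frac{T\varepsilon^2}{(35rL)^2}\le0,$$
which is impossible. The remaining claims follow from $(1-8^{-T})^{8^T}\le1/e$ and $T8^T\le16^T$. $\square$

For small matrices, a net of starting points improves the exponent.

**Corollary 1.** *If $s_*\ge1$, then for every $s\ge r$,*
$$N_{\rm Lip}\le\exp\big(Crm\ln(1+s_*/m)\big)\le\exp(Crs_*).$$

*Proof.* If $m\ge s_*$, apply Theorem 1 with $X^0=0$. Here $T=\lceil350^2rs_*\rceil$, and $s_*\ln2\le m\ln(1+s_*/m)$.

If $m<s_*$, put $\delta=\sqrt{m/s_*}$. Combine a $\delta/2$-net from Lemma 2(i) with a grid of at most $2/\delta$ radii. This gives at most $(18/\delta)^{4mr}$ matrices of rank at most $r$, such that every competitor in Definition 2 is within $\delta R$ of one of them. Apply Theorem 1 from each of these matrices with radius $\delta R$, so that $T=350^2rm$, and keep the best output. The logarithm of the number of calls is at most
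$$4mr\ln(18/\delta)+T\ln16\le Crm\ln(1+s_*/m).\qquad\square$$

Because Theorem 1 depends only on the distance from the starting point, it also gives relative error bounds.

**Corollary 2.** *Let $\nu$ be a norm with $\|X\|\le\nu(X)\le\kappa\|X\|$, let $M$ be given, and let $0<\epsilon\le1$. With probability at least $1/2$, one can find $\bar X$ of rank at most $r$ with*
$$\nu(\bar X-M)\le(1+\epsilon)\min_{\operatorname{rank}(X)\le r}\nu(X-M),$$
*using one singular value decomposition and $\exp(Cr^2\kappa^2/\epsilon^2)$ iterations of Algorithm 1.*

*Proof.* Let $X^*$ attain the minimum $\omega$, and put $X^0=[M]_r$ and $a=\|M-X^0\|$. We may assume $a>0$. Then $a\le\omega\le\kappa a$ and $\|X^0-X^*\|\le2\omega$. One of the radii $R=2^{j+1}a$, $0\le j\le\lceil\log_2\kappa\rceil$, lies in $[2\omega,4\omega]$. Apply Theorem 1 for each radius, with $L=\kappa$ and $\varepsilon=\epsilon R/4$, and keep the best output. $\square$

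**Remark 1.** Corollary 2 covers weighted least squares with arbitrary weights in $[1,\kappa^2]$. Theorem 1 also covers the completion loss $\sum_{(i,j)\in\Omega}|X_{ij}-M_{ij}|$ of [28], for which $L=\sqrt{|\Omega|}$. Let $p=|\Omega|/(mn)$, and consider competitors of rank at most $r$ whose entries have root mean square at most $1$. Their mean absolute error on $\Omega$ can be matched up to $\epsilon\le 1$, at rank at most $r$, in $mn\exp(O(r^2/(p\epsilon^2)))$ arithmetic operations. This holds for all $M$ and all nonempty $\Omega$.

## 4 Lower bounds and sharp rank thresholds

### 4.1 A convex set with a hidden low-rank point

Fix an integer $d\ge r$ and numbers $\delta\in(0,1)$, $\theta\in(0,1/2)$. Put $\tau=\delta\sqrt r/d$, and define the compact convex set
$$K_0=\big\{\tau I+(1-\delta)\sqrt r\,Y+\theta\tau d\,E:\ Y=Y^T\succeq0,\ \operatorname{tr}Y=1,\ \|E\|_*\le1\big\}\subset\mathbb R^{d\times d}.$$
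For $U\in\mathbb R^{d\times r}$ with orthonormal columns, let
$$X_U=UU^T/\sqrt r,\qquad K_U=\operatorname{conv}(K_0\cup\{X_U\}).$$
The matrix $X_U$ has rank $r$ and norm $1$. We say that $X$ *detects* $U$ if $\Pi_{K_U}(X)\ne\Pi_{K_0}(X)$.

We first show that $K_0$ stays away from matrices of low rank, and then that $U$ is hard to detect.

**Lemma 5.** *If $X\in\mathbb R^{d\times d}$ has rank at most $d/2$, then*
$$\operatorname{dist}(X,K_0)\ge\delta(1-2\theta)\sqrt{r/(2d)}.$$

*Proof.* Let $P$ be the orthogonal projector onto $\ker X$, of rank $j\ge d/2$. Then $\langle P,X\rangle=0$. Every $Z\in K_0$ satisfies
$$\langle P,Z\rangle\ge\tau j-\theta\tau d\ge(1-2\theta)\tau j.$$
Dividing by $\|P\|=\sqrt j$ gives $\|Z-X\|\ge(1-2\theta)\tau\sqrt{d/2}$. $\square$

**Lemma 6.** *Let $U$ be uniformly distributed, and put $\psi(\delta)=\delta-1-\ln\delta>0$. Every fixed $X$ detects $U$ with probability at most*
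$$q:=\exp\big(-\theta rd\,\psi(\delta)/4\big).\tag{6}$$

*Proof.* A point of $K_0$ detects no $U$. For $X\notin K_0$, let $\Theta$ be the positive multiple of $X-\Pi_{K_0}(X)$ with $\|\Theta\|_2=1$. By the variational characterization of projections, detection implies
$$\langle\Theta,X_U\rangle>\max_{Z\in K_0}\langle\Theta,Z\rangle .$$
Let $\zeta$ be the largest eigenvalue of $(\Theta+\Theta^T)/2$, and write this matrix as $\zeta I-2S$. Then $0\preceq S\preceq I$. Since $\tau d=\delta\sqrt r$,
$$\langle\Theta,X_U\rangle=\sqrt r\,\zeta-\frac{2\operatorname{tr}(SUU^T)}{\sqrt r},\qquad
\max_{Z\in K_0}\langle\Theta,Z\rangle=\sqrt r\,\zeta-2\tau\operatorname{tr}S+\theta\tau d .$$
Hence detection implies
$$0\le d\operatorname{tr}(SUU^T)<\delta r\,(\operatorname{tr}S-\theta d/2).\tag{7}$$
In particular, we may assume $\operatorname{tr}S>\theta d/2$.

Let $\Gamma$ be a standard Gaussian $d\times r$ matrix. In the polar decomposition $\Gamma=U(\Gamma^T\Gamma)^{1/2}$, the factor $U$ is uniform and independent of $\Gamma^T\Gamma$. Thus $\mathbb E[\Gamma\Gamma^T\mid U]=d\,UU^T$. Let $t_i\in[0,1]$ be the eigenvalues of $S$. For $u>0$, Jensen's inequality gives
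$$\mathbb Ee^{-ud\operatorname{tr}(SUU^T)}\le\mathbb Ee^{-u\operatorname{tr}(S\Gamma\Gamma^T)}=\prod_i(1+2ut_i)^{-r/2}\le(1+2u)^{-r\operatorname{tr}S/2},$$
where the last step uses $\ln(1+2ut_i)\ge t_i\ln(1+2u)$. Choose $1+2u=1/\delta$. By Markov's inequality, the probability of (7) is at most
$$e^{u\delta r\operatorname{tr}S}\,\delta^{\,r\operatorname{tr}S/2}=e^{-r\psi(\delta)\operatorname{tr}S/2}\le q.\qquad\square$$

**Lemma 7.** *Suppose that a randomized algorithm accesses $U$ only through at most $N$ evaluations of $\Pi_{K_U}$. If, for every $U$, its output detects $U$ with probability at least $1/2$, then $N+1\ge1/(2q)$.*

*Proof.* Fix the internal randomness, and run the algorithm with the answers of $\Pi_{K_0}$, stopping it if it exceeds $N$ queries. Its queries and output are at most $N+1$ matrices that do not depend on $U$. If none of them detects $U$, the run with $\Pi_{K_U}$ is identical, and its output does not detect $U$. By Lemma 6, the success probability for uniform $U$ is at most $(N+1)q$. Averaging over the internal randomness proves the claim. $\square$

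For $f=\operatorname{dist}(\cdot,K)$ with $K$ closed and convex, one projection answers a call in the sense of Definition 1. If $X\in K$, the answers are $0$, $0$ and $X$. Otherwise they are
$$\|X-\Pi_K(X)\|,\qquad\frac{X-\Pi_K(X)}{f(X)},\qquad X+\min\Big\{1,\frac{\mu}{f(X)}\Big\}(\Pi_K(X)-X).\tag{8}$$

### 4.2 Lipschitz convex losses

**Theorem 2.** *Let $1\le r\le s\le n/2$ and $\gamma\in(0,1)$, and let $s_*$ be given by (3).*

(i) *If $s\ge(1+\gamma)s_*$, then $N_{\rm Lip}\le\lceil16L^2R^2/(\gamma\varepsilon)^2\rceil$.*

(ii) *If $s\le(1-\gamma)s_*$, then*
$$\tfrac12\exp\big(c_\gamma rn\ln(1+s_*/n)\big)-1\le N_{\rm Lip}\le\exp\big(Crm\ln(1+s_*/m)\big).$$
*For fixed $\gamma$, the two exponents have the same order when $m=O(n)$. When $n\ge s_*$, both have order $r^2L^2R^2/\varepsilon^2$.*

*Proof.* (i) Every competitor lies in $K=\{X:\|X\|\le R,\ \|X\|_*\le\sqrt rR\}$. By Lemma 2(ii), the stated number of calls gives $X\in K$ with $f(X)\le\min_Kf+\gamma\varepsilon/4$. Its singular values satisfy
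$$\|X-[X]_s\|^2\le\sigma_s\sum_{i>s}\sigma_i\le\frac1s\Big(\sum_{i\le s}\sigma_i\Big)\Big(\sum_{i>s}\sigma_i\Big)\le\frac{rR^2}{4s}.$$
Therefore
$$f([X]_s)-f(X)\le\varepsilon\sqrt{s_*/s}\le\varepsilon(1+\gamma)^{-1/2}\le(1-\gamma/4)\varepsilon,$$
and $[X]_s$ is a solution.

(ii) The upper bound is Corollary 1. For the lower bound, rescale so that $L=R=1$. Choose
$$d=\min\{n,\lfloor2(1-\gamma)s_*\rfloor\},\qquad x=\frac d{2s_*},\qquad\theta=\frac\gamma8,\qquad\delta=\frac{\sqrt x}{1-3\theta}.$$
Then $d\ge2s$ and $x\le1-\gamma$. Since $\sqrt x\le1-\gamma/2$, we have $\delta<1$.

Place $K_U$ in the upper left corner of $\mathbb R^{m\times n}$, with zeros elsewhere, and let $f_U=\operatorname{dist}(\cdot,K_U)$. This loss satisfies Assumption 1 and vanishes at the competitor $X_U$. By (8), each call can be answered with one evaluation of $\Pi_{K_U}$.

Let $X'$ be the leading $d\times d$ block of a solution for $f_U$. Then $\operatorname{dist}(X',K_U)\le\varepsilon$ and $\operatorname{rank}(X')\le d/2$. As $\sqrt{r/(2d)}=\varepsilon/\sqrt x$, Lemma 5 gives
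$$\operatorname{dist}(X',K_0)\ge\frac{1-2\theta}{1-3\theta}\,\varepsilon>\varepsilon .$$
Hence $X'$ detects $U$, and Lemma 7 gives $N_{\rm Lip}+1\ge1/(2q)$.

It remains to estimate $q$. The ratio $\psi(\delta)/\ln(1+1/x)$ is positive and continuous in $x\in(0,1-\gamma]$, and it tends to $1/2$ as $x\to0$. So it is bounded below by a positive constant depending only on $\gamma$, and
$$\ln(1/q)\ge c_\gamma rd\ln(1+2s_*/d).$$
If $d=n$, this proves the claim. Otherwise $(1-\gamma)s_*\le d\le2s_*$, and the claim follows from $n\ln(1+s_*/n)\le s_*$ after decreasing $c_\gamma$. $\square$

**Remark 2.** The threshold $s_*$ is the rank produced by the nuclear norm relaxation followed by truncation. By Theorem 2, in high dimension no polynomial number of calls lowers this rank by any fixed fraction. This is so even when the loss has an unconstrained minimizer of rank $r$.

### 4.3 The rank-penalized problem and its relaxation

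**Theorem 3.** *Let $\lambda\le LR/4$ and $\varepsilon\le LR/100$. For all $m\ge n$,*
$$N_{\rm pen}\le\exp\Big(C\frac{L^4R^4}{\lambda^2\varepsilon^2}\Big).$$
*If $n\ge L^3R^3/(\lambda\varepsilon^2)$, then*
$$N_{\rm pen}\ge\frac12\exp\Big(c\frac{L^4R^4}{\lambda^2\varepsilon^2}\Big)-1,$$
*even for nonnegative level-bounded losses. Under Assumption 2, both bounds also hold for problem (2).*

*Proof.* Rescale so that $L=R=1$. The statement about (2) follows from Lemma 1.

Let $X^*$ be the minimizer in Assumption 3. Since $\mathcal F_0(X^*)\le\mathcal F_0(0)$,
$$\lambda\operatorname{rank}(X^*)\le f(0)-f(X^*)\le1.$$
Apply Theorem 1 from $X^0=0$ for each $r\le\min\{n,1/\lambda\}$. Among the outputs and the zero matrix, return one with the least value of $\mathcal F_0$. If $X^*=0$, the result is optimal. Otherwise it has accuracy $\varepsilon$ whenever the runs with $r=\operatorname{rank}(X^*)$ succeed. This proves the upper bound.

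For the lower bound, take
$$r=\Big\lfloor\frac1{4\lambda}\Big\rfloor,\qquad d=\Big\lfloor\frac r{1000\varepsilon^2}\Big\rfloor,\qquad\delta=\frac12,\qquad\theta=\frac14 .$$
Then $r\ge1/(8\lambda)$, $d\ge10r$ and $r+d\le n$. Let $X_{11}$ be the leading $r\times r$ block of $X$, let $X_{22}$ be the next $d\times d$ diagonal block, and let $X_{\rm rest}$ collect the other entries. Define $f_U=\operatorname{dist}(\cdot,\mathcal K_U)$, where
$$\mathcal K_U=\Big\{X:\ X_{11}=\frac{I}{2\sqrt r},\ \ 2X_{22}\in K_U,\ \ \|X_{\rm rest}\|\le1\Big\}.$$
This set is compact and convex. The projection onto it acts blockwise and needs one evaluation of $\Pi_{K_U}$. It contains
$$X_U^*=\frac1{2\sqrt r}\binom IU\binom IU^{T},$$
padded with zeros, which has rank $r$ and norm $1$.

If $X$ has rank $j$, then
$$\Big\|X_{11}-\frac I{2\sqrt r}\Big\|\ge\frac12\sqrt{\frac{(r-j)_+}r}\ge\frac{(r-j)_+}{2r}.$$
The distance to $\mathcal K_U$ is at least the average of the distances in the two diagonal blocks. As $\lambda\le1/(4r)$, it follows that
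$$f_U(X)+\lambda j\ge\tfrac14\operatorname{dist}(2X_{22},K_U)+\lambda\max\{r,j\}.\tag{9}$$
So $X_U^*$ is a global minimizer of (1), with value $\lambda r$, and Assumption 3 holds.

By (9), every $\varepsilon$-minimizer satisfies
$$\operatorname{dist}(2X_{22},K_U)\le4\varepsilon,\qquad j\le r+\varepsilon/\lambda\le2r\le d/2 .$$
On the other hand, Lemma 5 gives
$$\operatorname{dist}(2X_{22},K_0)\ge\tfrac14\sqrt{500}\,\varepsilon>4\varepsilon.$$
Thus $2X_{22}$ detects $U$. Lemma 7 and (6) finish the proof, because $rd\ge c/(\lambda\varepsilon)^2$. $\square$

### 4.4 Smooth strongly convex losses

The same hidden set determines the rank threshold for well-conditioned losses. The rounding in part (i) below uses unbiased sampling of singular values, as in [24].

**Theorem 4.** *Let $1\le r\le s\le n$, $\gamma\in(0,1)$ and $Q=\beta/\alpha$.*

(i) *If $s\ge Qr$, then $N_{\rm sc}\le\lceil R\sqrt{2\beta/\varepsilon}\,\rceil+1$.*

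(ii) *If $s\le(1-\gamma)Qr$, $n\ge12s/\gamma$ and $\varepsilon<\gamma\alpha R^2/4$, then*
$$N_{\rm sc}\ge\tfrac12\exp(\gamma^3rn/14000)-1 .$$

*Proof.* (i) The function $g=f-\frac\alpha2\|\cdot\|^2$ is convex, with $\beta$-Lipschitz gradient. By Lemma 2(iv), $\Psi=g+\frac\alpha2h_r$ is convex and agrees with $f$ on every competitor. By Lemma 2(iii), $\lceil R\sqrt{2\beta/\varepsilon}\,\rceil$ calls give an $\varepsilon$-minimizer $\hat X$ of $\Psi$ over the ball of radius $R$.

With one more call, form $\bar X=[\hat X-\nabla f(\hat X)/\beta]_s$. Among matrices of rank at most $s$, it minimizes the majorant
$$\ell(Y)=f(\hat X)+\langle\nabla f(\hat X),Y-\hat X\rangle+\frac\beta2\|Y-\hat X\|^2\ge f(Y).$$

Write $\hat X=\sum_i\sigma_iu_iv_i^T$, let $w$ attain $h_r(\hat X)$, and put $p_i=\min\{1,Qw_i\}$. The vector $p$ lies in the polytope $\{p\in[0,1]^n:\sum_ip_i\le s\}$, whose vertices are 0–1 vectors. Hence there is a random set $J$ with $|J|\le s$ and $\mathbb P(i\in J)=p_i$.

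The matrix $Y=\sum_{i\in J}(\sigma_i/p_i)u_iv_i^T$ has rank at most $s$ and mean $\hat X$. For $\sigma_i>0$, we have $\beta(1/p_i-1)\le\alpha(1/w_i-1)$. Therefore
$$f(\bar X)\le\mathbb E\,\ell(Y)=f(\hat X)+\frac\beta2\sum_{\sigma_i>0}\sigma_i^2\Big(\frac1{p_i}-1\Big)\le f(\hat X)+\frac\alpha2\big(h_r(\hat X)-\|\hat X\|^2\big)=\Psi(\hat X).$$
So $\bar X$ is a solution.

(ii) Rescale so that $R=1$. Take $d=n$, $\theta=\gamma/12$ and $\delta=1-\theta$. Embed $K_U$ as in Theorem 2, write $X'$ for the leading $n\times n$ block of $X$, and set
$$f_U(X)=\frac{\beta-\alpha}2\operatorname{dist}^2(X,K_U)+\frac\alpha2\|X\|^2-\frac\alpha{\sqrt r}\operatorname{tr}X'.$$
This loss satisfies Assumption 4, and $f_U(X_U)=-\alpha/2$. Its value and gradient need one evaluation of $\Pi_{K_U}$. After completing the square, its proximal mapping needs one more.

Suppose that $\operatorname{rank}(X)\le s$ and that $X'$ does not detect $U$. Choose an orthogonal projector $P$ of rank $s$ with $PX'=X'$, and put
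$$t=\frac{\operatorname{tr}X'}{\sqrt r}=\frac{\langle P,X'\rangle}{\sqrt r}.$$
Every $Z\in K_0$ satisfies
$$\langle P,Z\rangle\le\sqrt r\,(s/n+1-\delta+\theta)\le\sqrt r\,\gamma/4 .$$
Thus $\|X\|$ and $\operatorname{dist}(X,K_U)=\operatorname{dist}(X,K_0)$ are both at least $\sqrt{r/s}\,(t-\gamma/4)_+$. It follows that
$$f_U(X)\ge\frac{\beta r}{2s}\Big(t-\frac\gamma4\Big)_+^2-\alpha t\ge-\frac{\alpha s}{2Qr}-\frac{\alpha\gamma}4\ge-\frac\alpha2+\frac{\alpha\gamma}4>f_U(X_U)+\varepsilon .$$
So the leading block of every solution detects $U$. Lemma 7 now gives $2N_{\rm sc}+1\ge1/(2q)$, where
$$\ln(1/q)\ge\frac{\theta^3rn}{8}=\frac{\gamma^3rn}{13824},$$
because $\psi(1-\theta)\ge\theta^2/2$.

To remove the factor $2$ in front of $N_{\rm sc}$, we refine the choice of $\theta$. Since $s/n\le\gamma/12$, the argument above only needs $1-\delta+\theta\le\gamma/6$. Take instead $\theta=\gamma/18$ and $1-\delta=\gamma/9$. Because $\operatorname{tr}S\le d$, inequality (7) implies $d\operatorname{tr}(SUU^T)<\delta'r\operatorname{tr}S$ with $\delta'=\delta(1-\theta d/(2\operatorname{tr}S))$. Put $y=\operatorname{tr}S/d\in(\theta/2,1]$. The proof of Lemma 6, applied with $\delta'$, bounds the detection probability by $\exp(-rny\psi(\delta')/2)$. Using $(a+b)^2\ge4ab$ and $\delta\ge8/9$, we get
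$$\frac{y\psi(\delta')}2\ge\frac y4\Big(1-\delta+\frac{\delta\theta}{2y}\Big)^2\ge\frac{(1-\delta)\delta\theta}2\ge\frac{\gamma^3}{400}.$$
Hence, with $z=\exp(\gamma^3rn/14000)$, the proof of Lemma 7 gives $2N_{\rm sc}+1\ge z^{35}/2$. If $z\le2$, the claimed bound is trivial. If $z>2$, then $z^{35}/2\ge z$, and so $N_{\rm sc}\ge z/2-1$. $\square$

**Remark 3.** The dependence on $n$ in Theorem 4(ii) is consistent with Theorem 1. The linear term of $f_U$ has gradient of norm $\alpha\sqrt{n/r}$, so these losses are not uniformly Lipschitz on the unit ball.

## 5 Conclusions

Convexity and Lipschitz continuity of the loss, which underlie the exact relaxation (2), also allow approximate global rank minimization with a number of oracle calls independent of the matrix size, once the norm of a minimizer is bounded. The restarted PFS algorithm attains the optimal order of the exponent in high dimension. Enlarging the output rank leaves this order unchanged up to any fixed fraction of $rL^2R^2/(4\varepsilon^2)$, and a fixed factor above that threshold the problem becomes polynomial. For smooth strongly convex losses the corresponding threshold is $Qr$.

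These are worst-case results in the oracle model, and the constants in Algorithm 1 are too large for practical use. We have not determined the complexity inside the transition windows, the best exponent for deterministic algorithms, or the exact order of the exponent when $n\ll s_*$ and $m\gg n$.

## Appendix

*Proof of Lemma 3.* Let $Z=\binom UV\Sigma^{1/2}$ be a balanced factor of $X$, and let $\tilde Z=\binom U{-V}\Sigma^{1/2}$. Then
$$\mathcal S(X)=\tfrac12ZZ^T-\tfrac12\tilde Z\tilde Z^T,\qquad Z^T\tilde Z=0 .$$
So $\frac12ZZ^T$ is the projection of $\mathcal S(X)$ onto the positive semidefinite cone. Projections are nonexpansive. Hence any balanced factor $Z^*$ of $X^*$ satisfies
$$\|Z^*(Z^*)^T-Z^0(Z^0)^T\|^2\le8R^2.\tag{10}$$

Multiply $Z^*$ on the right by an orthogonal matrix so that $(Z^0)^TZ^*$ is symmetric and positive semidefinite. This changes neither (10) nor $A^*(B^*)^T$. Put
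$$\Delta=Z^*-Z^0,\qquad P=(Z^0)^TZ^0,\qquad S=(Z^0)^T\Delta,\qquad D=\Delta^T\Delta .$$
Then $S$ is symmetric, and $P$, $D$ and $P+S$ are positive semidefinite. The left side of (10) equals
$$\begin{aligned}
\|\Delta(Z^0)^T+Z^0\Delta^T+\Delta\Delta^T\|^2&=2\langle P,D\rangle+2\|S\|^2+4\langle S,D\rangle+\|D\|^2\\
&=\tfrac12\langle P,D\rangle+\tfrac32\langle P+S,D\rangle+2\big\|S+\tfrac58D\big\|^2+\tfrac7{32}\|D\|^2 .
\end{aligned}$$
All four terms in the last line are nonnegative. Therefore $\langle P,D\rangle\le16R^2$ and $\|D\|\le7R$, so that $\operatorname{tr}D\le7\sqrt rR$. Finally,
$$\|\Delta H\|^2=\langle P,D\rangle+Rr^{-1/2}\operatorname{tr}D\le23R^2\le25R^2.\qquad\square$$
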